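# Asymptotic optimality of infinite GMRES for randomly perturbed Helmholtz and time-delay equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Dirichlet problems $(-\kappa\Delta+\sum_j f_j(\mu)\beta_j)x(\mu)=b$ on a Lipschitz domain in $\mathbb R^d$. Here $f_1(\mu)=\mu$, and the $f_j$ are exponential polynomials, scaled to have type at most one. We compare the error of infinite GMRES, in exact arithmetic, with the Kolmogorov width of the solution set, which bounds the error of every reduced basis from below. For all bounded data we prove mesh-independent upper bounds. For almost every $\kappa$, and almost surely after an arbitrarily small Gaussian perturbation of the $\beta_j$ and $b$, we prove matching lower bounds for the width. If some $f_j$ is transcendental, both quantities then decay like $(C/\log k)^k$. We determine $C$ for the width, and infinite GMRES attains the same $C$ on circles about the expansion point. If the $f_j$ are polynomials of largest degree $p$, with $pd\ge2$, both decay like $k^{-(2/(pd)+o(1))k}$. In either case, the number of iterations needed for a given accuracy is asymptotically equal to the dimension of the best possible reduced basis.

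**Key words.** parameter-dependent linear systems, infinite GMRES, companion linearization, Kolmogorov width, superlinear convergence

## 1. Introduction

We study the parameterized linear system
$$A(\mu)x(\mu)=b,\qquad A(\mu)=-\kappa\Delta+\sum_{j=1}^m f_j(\mu)\beta_j, \tag{1.1}$$
with homogeneous Dirichlet conditions on a bounded Lipschitz domain $D\subset\mathbb R^d$. Here $\kappa>0$, $\beta_j\in L^\infty(D)$ and $b\in L^2(D)$. Throughout, $f_1(\mu)=\mu$, and every $f_j$ is a linear combination of terms $\mu^ae^{\tau\mu}$ with integer $a\ge 0$ and $|\tau|\le1$. The bound on $\tau$ can be arranged by rescaling $\mu$.

Jarlebring and Correnty [10] introduced infinite GMRES for such systems and tested it on a Helmholtz equation with $(f_j)=(\mu,\mu^2,\mu^3,\sin\mu)$. The method needs one factorization, that of $A(0)$. After $k$ steps it returns approximations $\tilde x_k(\mu)$ which all lie in one space of dimension at most $k$. The analysis in [10] gives a geometric bound for a truncated companion matrix. It leaves open how fast the method really converges, and whether a better space of the same dimension exists.

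We answer both questions for almost all data. Call a compact set $E\subset\mathbb C$ *admissible* if its logarithmic capacity $\operatorname{cap}E$ is positive and $A(\mu)$ is invertible on $E$. With norms in $L^2(D)$, put
$$e_k(E)=\sup_{\mu\in E}\|x(\mu)-\tilde x_k(\mu)\|,\qquad d_k(E)=\inf_{\dim Y\le k}\ \sup_{\mu\in E}\operatorname{dist}(x(\mu),Y).$$
The Kolmogorov width $d_k(E)$ is a lower bound for $e_k(E)$. It is also a lower bound for any reduced basis or projection method of dimension $k$, however many factorizations that method uses.

Let $\rho(U)$ denote the conformal radius of a simply connected domain $U$ at $0$. We distinguish two cases.

* **(E)** Some exponent $\tau\neq0$ occurs. Let $\Omega=\{z:\operatorname{Re}(\tau z)<1\text{ for all exponents }\tau\}$ and $R_k=\frac2d\,\rho(\Omega)\log k$.
* **(P)** The $f_j$ are polynomials of largest degree $p$, and $pd\ge2$. Let $R_k=k^{2/(pd)}$.

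We write $\delta=\delta_k=(\log k)^{-1/12}$. In case (E), $\delta\log R_k\to0$.

**Theorem 1.1.** *Let $A(0)$ be invertible and $E$ admissible. Then*
$$e_k(E)^{1/k}\le\frac{\max_E|\mu|}{R_k}\,R_k^{O(\delta)},\qquad d_k(E)^{1/k}\le(1+o(1))\,\frac{\operatorname{cap}E}{R_k}\,R_k^{O(\delta)}.$$

The main result is the converse. Fix a box $Q$ containing $\overline D$ in its interior, and an integer $s>d$. Let $(t_\nu)_{\nu\in\mathbb Z^d}$ be the real trigonometric basis of $L^2(Q)$. Let $\xi_0,\dots,\xi_m$ be independent copies of the random field $\sum_\nu(1+|\nu|)^{-s}\zeta_\nu t_\nu$, where the $\zeta_\nu$ are independent real standard Gaussians.

**Theorem 1.2.** *Fix any $\bar\beta_j\in L^\infty(D)$, $\bar b\in L^2(D)$ and $\sigma>0$. Let $\beta_j=\bar\beta_j+\sigma\xi_j$ and $b=\bar b+\sigma\xi_0$. For almost every $\kappa>0$, with probability one, every admissible $E$ satisfies*
$$d_k(E)^{1/k}\ge\frac{\operatorname{cap}E}{R_k}\,R_k^{-O(\delta)}.$$

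For each realization, $A(0)$ is invertible for all but countably many $\kappa$. The two theorems and the inequality $d_k\le e_k$ therefore give the following.

**Corollary 1.3.** *In the setting of Theorem 1.2, for almost every $\kappa$, with probability one, and for every admissible $E$:*

*(a) In case (E),*
$$\lim_{k\to\infty}d_k(E)^{1/k}\log k=\frac{d\,\operatorname{cap}E}{2\rho(\Omega)}.$$
*If $\operatorname{cap}E=\max_E|\mu|$, for instance if $E$ is a circle about $0$, then $e_k(E)^{1/k}\log k$ has the same limit.*

*(b) In case (P), $\log e_k(E)\sim\log d_k(E)\sim-\frac{2}{pd}\,k\log k$.*

*(c) In both cases,*
$$\lim_{\epsilon\to0}\ \frac{\min\{k: e_j(E)\le\epsilon\text{ for all }j\ge k\}}{\min\{k: d_k(E)\le\epsilon\}}=1.$$

Thus one Krylov space, built at one point, has asymptotically the smallest possible dimension. The lower bound is false for some data (Section 5.3). We do not prove it for the unperturbed coefficients of [10].

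The idea of the proof is as follows. A reduced basis can improve on a linearization only if $x(\mu)$ is easier to compress than the companion vector $(x,\mu x,\mu^2x/2,\dots)$. We show that a tiny, rapidly oscillating change of $\beta_1$ writes many blocks of this vector into $x(\mu)$ itself, each in its own frequency band. This gives one hard problem for each $k$. A subharmonicity argument then shows that almost every problem is as hard.

Later work on infinite GMRES includes an inexact version with a spectral convergence bound [6] and a rational Krylov approach [3]. Gao and Jiang [7] give a Toeplitz formulation, and a residual lower bound outside the unit disk for an unweighted companion matrix. Superlinear convergence for linear compact perturbations of the identity is classical [14, 16]. Exponential upper bounds for widths of solution sets go back to [13]; see [1, 12] for later developments. Sharp rates for classes of bounded analytic functions are in [19]. We know of no earlier lower bound which shows that a Krylov method on a linearization matches the width of the nonlinear problem.

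We borrow three ideas. Passing from one extremal potential to generic ones by plurisubharmonicity is due to Christiansen [4], in the theory of resonances. Potentials that oscillate in one direction go back to Gasymov [8]. The appendix uses the proof of Minami's estimate by Combes, Germinet and Klein [5].

Section 2 recalls the linearization. Sections 3 and 4 prove Theorems 1.1 and 1.2, and Section 5 gives examples. The letters $C,c$ denote positive constants that may depend on $D$, the $f_j$, $s$, $E$ and the data, but not on $k$. We always take $k$ large. Dividing (1.1) by $\kappa$, we assume $\kappa=1$ until Section 4.3.

## 2. Companion linearization

Write $x(\mu)=\sum_j x_j\mu^j$ and $B_i=-\frac1{i+1}A(0)^{-1}A^{(i+1)}(0)$. Since $|\tau|\le1$, we have $\|B_i\|\le C(i+1)^C$. On finitely supported sequences in $L^2(D)$, with the $\ell^2$ norm, define
$$\mathbf B(v_0,v_1,v_2,\dots)=\Big(\sum_iB_iv_i,\ v_0,\ \frac{v_1}{2},\ \frac{v_2}3,\dots\Big),\qquad \mathbf c=(x_0,0,0,\dots).$$
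Step $k$ of infinite GMRES [10, Algorithm 1] minimizes the norm of $r=\mathbf c-(I-\mu\mathbf B)v$ over $v\in\operatorname{span}\{\mathbf c,\dots,\mathbf B^{k-1}\mathbf c\}$. It returns $\tilde x_k(\mu)=v_0$. The tensor variant produces the same iterates. The iterate is exact at $\mu=0$, so let $\mu\ne0$.

**Lemma 2.1.** *(a) For every polynomial $q$ of degree at most $k$ with $q(\mu)\ne0$,*
$$\|r\|\le\frac{|\mu|^k}{|q(\mu)|}\sum_{i=0}^k\frac{\|[z^{k-i}](qx)\|}{i!},$$
*where $[z^j]$ extracts a Taylor coefficient.*

*(b) Uniformly for $\mu\in E$, we have $\|x(\mu)-\tilde x_k(\mu)\|\le k^C\|r\|$.*

*Proof.* (a) By induction, $\mathbf B^j\mathbf c=(x_j,x_{j-1}/1!,\dots,x_0/j!,0,\dots)$; compare [7]. Put $P(t)=t^kq(1/t)$. Block $i$ of $P(\mathbf B)\mathbf c$ is $[z^{k-i}](qx)/i!$, and $P(\mathbf B)\mathbf c/P(1/\mu)$ is one of the residuals over which GMRES minimizes.

(b) The block rows $i\ge1$ give $v_i=\frac{\mu^i}{i!}v_0-\sum_{l=1}^i\frac{l!}{i!}\mu^{i-l}r_l$. Inserting this in the first block row gives
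$$A(0)^{-1}A(\mu)\,(x(\mu)-v_0)=r_0+\mu\sum_{l=1}^k\sum_{i\ge l}\frac{l!}{i!}\mu^{i-l}B_ir_l .$$
The claim follows from $l!/i!\le1/(i-l)!$. ∎

## 3. Convergence theory

### 3.1. Removing the poles

Let $G=(-\Delta)^{-1}$, $V(\mu)=\sum_j f_j(\mu)\beta_j$, $K=GV$ and $\ell=\lfloor d/2\rfloor+1$. With the regularized determinant of order $\ell$ [18, Ch. 9], define
$$\mathcal D(\mu)=\det\nolimits_\ell(I+K(\mu)),\qquad N(\mu)=\mathcal D(\mu)(I+K(\mu))^{-1}Gb=\mathcal D(\mu)x(\mu).$$
Both functions are entire in $\mu$ and in the data $\mathbf a=(\beta_1,\dots,\beta_m,b)$. The zeros of $\mathcal D$ are the points where $A(\mu)$ is singular.

**Lemma 3.1.** *With $v=e+\|V(\mu)\|_\infty$, we have $|\mathcal D(\mu)|\le e^{Cv^{d/2}\log v}$ and $\|N(\mu)\|\le e^{Cv^{d/2}\log v}\|b\|$.*

*Proof.* The singular values of $K$ satisfy $\sigma_j(K)\le Cvj^{-2/d}$. Put $\alpha=d/2+1/(2\log v)$, which lies in $[\ell-1,\ell]$. Then $\sum_j\sigma_j(K)^\alpha\le Cv^{d/2}\log v$. The Weierstrass factor of $\det_\ell$ at an eigenvalue $z$ has logarithmic modulus at most $C|z|^\alpha$. Weyl's inequality now gives the first bound.

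The same bound holds for $K+P$ if $P$ has rank one and $\|P\|\le1$. Moreover,
$$\det\nolimits_\ell(I+K+P)=\mathcal D\cdot\big(1+\operatorname{tr}[(I+K)^{-1}P]\big)\,e^{O(v^{\ell-1})}.$$
Taking the supremum over $P$ bounds $\|\mathcal D(I+K)^{-1}\|$. ∎

Let $U\ni0$ be a simply connected domain other than $\mathbb C$. We write $\psi_U$ for its conformal map onto the unit disk with $\psi_U(0)=0$ and $\psi_U'(0)=1/\rho(U)$, and $F_U=\psi_U^{-1}$. The Green function $g_U=-\log|\psi_U|$ is extended by zero outside $U$. Koebe's theorems give
$$|F_U(w)|\le\frac{\rho(U)}{(1-|w|)^2},\quad |F_U'(w)|\le\frac{2\rho(U)}{(1-|w|)^3},\quad \operatorname{dist}(F_U(w),\partial U)\ge\frac{\rho(U)}{16}(1-|w|)^2. \tag{3.1}$$
If $U'\ni 0$ is bounded and simply connected, the maximum principle for $g_U-g_{U'}$ gives
$$\log\rho(U)\le\log\rho(U')+\max_{\partial U'}g_U. \tag{3.2}$$

In case (E), let
$$\Omega_k=\Big(\tfrac2d\log k-C_0\log\log k\Big)\cdot\big(\Omega\cap\{|z|<\log k\}\big),$$
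where $C_0$ is a large constant depending only on the $f_j$. In case (P), let $\Omega_k=\{|z|<R_k/\log^2k\}$. In both cases $|f_j|^{d/2}\le Ck/\log^2k$ on $\Omega_k$. By Lemma 3.1,
$$|\mathcal D|,\ \|N\|\le e^{Ck/\log k}\quad\text{on }\overline{\Omega_k}, \tag{3.3}$$
uniformly for bounded data.

Put $\psi=\psi_{\Omega_k}$, $\rho_k=\rho(\Omega_k)$ and
$$\eta=\delta^4\log R_k .$$
In case (E), (3.1) shows that $g_\Omega=O(\log^{-1/2}k)$ on $|z|=\log k$. Together with (3.2), this gives the following estimate, which is immediate in case (P):
$$\log(\rho_k/R_k)=O(\eta). \tag{3.4}$$
The function $\psi(\rho_k\,\cdot)$ is univalent on $|z|<1/4$. Hence, for $z,z'\in E\cup\{0\}$,
$$\psi(z)-\psi(z')=\frac{z-z'}{\rho_k}\big(1+O(1/\log k)\big). \tag{3.5}$$

### 3.2. Proof of Theorem 1.1

Let $q$ be the Taylor polynomial of degree $k$ of $\mathcal D(z)(z/\psi(z))^k$. For $0\le i\le k$ and $\mu\in E\setminus\{0\}$, Cauchy's formula gives
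$$[z^{k-i}](qx)=\frac1{2\pi \mathrm i}\oint_{\partial\Omega_k}\frac{N(z)}{\psi(z)^k}\,z^{i-1}dz,$$
$$\frac{q(\mu)}{\mu^k}=\frac{\mathcal D(\mu)}{\psi(\mu)^k}-\frac1{2\pi \mathrm i}\oint_{\partial\Omega_k}\frac{\mathcal D(z)}{\psi(z)^k}\,\frac{\mu\,dz}{z(z-\mu)}.$$
On $\partial\Omega_k$ we have $|\psi|=1$ and $|z|\le k/\log k$. By (3.3), the sum in Lemma 2.1(a) is at most $e^{Ck/\log k}$, and so is the second integral. Since $|\mathcal D|\ge c$ on $E$, it follows that
$$\|r\|\le e^{Ck/\log k}|\psi(\mu)|^k.$$
Lemma 2.1(b), (3.4) and (3.5) give the bound for $e_k(E)$.

For the width, let $z_1,\dots,z_k$ be Fekete points of $E$, and let $Y$ be the span of the $N(z_j)$. The projection of $N$ onto $Y^\perp$ vanishes at the $z_j$. By the Schwarz lemma, (3.3) and (3.5),
$$\operatorname{dist}(N(\mu),Y)\le e^{Ck/\log k}\rho_k^{-k}\prod_j|\mu-z_j|\qquad(\mu\in E).$$
The $k$th root of the maximum of this product over $E$ tends to $\operatorname{cap}E$ [17, Ch. 5]. ∎

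## 4. Optimality

### 4.1. A volume

Expand $N=\sum_l n_l\psi^l$ on $\Omega_k$, and let $\mathcal N=[n_0,\dots,n_{k-1}]:\mathbb C^k\to L^2(D)$. Put $k_0=\lceil\delta^4k\rceil$. For an operator $X$ on $\mathbb C^k$, let $\operatorname{vol}X$ be the product of its $k-k_0$ largest singular values. This is the norm of an exterior power of $X$. Hence
$$\mathcal V_k(\mathbf a)=\log\operatorname{vol}\mathcal N$$
is subharmonic along every holomorphic family of data. By (3.3), for bounded data,
$$\|\mathcal N\|\le e^{Ck/\log k},\qquad \mathcal V_k\le Ck^2/\log k. \tag{4.1}$$
We will also use that, for a $k\times k$ matrix $M$ with $\|M^{\pm1}\|\le R_k^{Ck}$,
$$\log\operatorname{vol}(XM)=\log\operatorname{vol}X+\log|\det M|+O(\eta k^2). \tag{4.2}$$
Indeed, each singular value of the exterior power of $M$ is $|\det M|$ divided by $k_0$ singular values of $M$.

**Proposition 4.1.** *For each large $k$ there are real data $\mathbf a_k$ such that $\mathcal V_k(\mathbf a_k)\ge-C\eta k^2$. Their components are restrictions of periodic functions whose $H^s(Q)$ norms are bounded independently of $k$.*

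The proof needs many separated eigenvalues. The next lemma provides them on any Lipschitz domain, and is proved in the appendix.

**Lemma 4.2.** *For large $n$ there is a real trigonometric polynomial $\gamma$ with the following properties. Its degree is at most $n^C$, and $\|\gamma\|_{H^s(Q)}+\|\gamma\|_\infty\le1/n$. The first $2n$ Dirichlet eigenvalues of $-\Delta u=\lambda(1+\gamma)u$ have mutual distances at least $n^{-C}$.*

### 4.2. Proof of Proposition 4.1

Set
$$n=\lceil\eta k\rceil,\qquad T=n^{2/d},\qquad J=\exp(k^{1/3}),\qquad \varepsilon=J^{-s-1},\qquad \nu=R_k^{-3k}.$$
Set $S=k^{1/4}$ in case (E) and $S=\exp(\log^2k)$ in case (P). In both cases $|f_j|\le\exp(Ck^{1/4})$ on $|\mu|\le4S$, and
$$k^C\big(J^{-k/2}+(C/T)^n+(S/2)^{-k_0}\big)\le\nu. \tag{4.3}$$

**Step 1: the data.** Choose real $\alpha_j$, independent of $k$, such that $f=\sum_j\alpha_jf_j$ contains every exponent $\tau$ in case (E), and has degree $p$ in case (P). Scale them so that $\|G\|\,|f|\le1/4$ on the unit disk.

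Let $\beta=1+\gamma$, with $\gamma$ from Lemma 4.2. Let $(\lambda_i,u_i)$, $1\le i\le n$, be the eigenpairs of index $n+i$, with $u_i$ real and $\int\beta u_iu_j=\delta_{ij}$. Weyl's law holds on $D$ with a power-saving remainder [15], so
$$\lambda_i=c_D(n+i)^{2/d}\big(1+O(n^{-c})\big).$$
Thus $|\lambda_i-\lambda_j|\ge cT|i-j|/n$ whenever $|i-j|\ge Cn^{1-c}$. Lemma 4.2 covers the remaining pairs. It follows that
$$cT\le\lambda_i\le CT,\qquad\prod_{j\ne i}|\lambda_i-\lambda_j|\ge(cT)^{n-1}. \tag{4.4}$$

By Sobolev's and Hölder's inequalities there is $r_*=k^{-C}$ such that every $u_i$ has $L^2$ norm at most $k^{-5}$ on the points within $3r_*$ of $\partial D$. Choose a smooth cutoff $0\le\chi\le1$ which vanishes within $2r_*$ of $\partial D$ and equals one beyond $3r_*$. By repeated mollification, we may assume $|\partial^\alpha\chi|\le k^{C|\alpha|}$ for $|\alpha|\le4k^2$.

Writing $y$ for the space variable, consider the problem with
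$$V(\mu)=f(\mu)\beta+\mu\,\varepsilon\chi e^{\mathrm iJy_1},\qquad b=\beta\sum_{i=1}^nu_i. \tag{4.5}$$
It has the form (1.1) because $f_1(\mu)=\mu$. On the unit disk $\|K\|\le1/2$. Hence $(I+K)^{-1}$, $\mathcal D$ and $1/\mathcal D$ are bounded there, uniformly in $k$.

**Step 2: an approximate solution.** Let $D'$ be the set of points of $D$ at distance more than $r_*$ from $\partial D$. For $h\le4k^2$ put
$$\|g\|_h=\max_{|\alpha|\le h}W^{-|\alpha|}\|\partial^\alpha g\|_{L^2(D')},$$
where $W$ is a sufficiently large fixed power of $k$. By Leibniz's rule, multiplication by $\chi$ has norm at most $1+1/k$, and multiplication by $\beta$ has norm at most $2$.

We also have $\|u_i\|_{4k^2}\le2$. This follows by induction on $|\alpha|$, on nested subdomains spaced $r_*/(4k^2)$ apart. At each stage, apply Caccioppoli's inequality to $-\Delta\partial^\alpha u_i=\lambda_i\partial^\alpha(\beta u_i)$. Each derivative costs a factor at most $C(k^2/r_*+T)\le W$.

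For $a\ge1$ and $|t|\le J$, define $Q_a=(aJ)^{-2}(2\mathrm iaJ\partial_1+\Delta-t\beta)$. Then
$$(-\Delta+t\beta)\big(e^{\mathrm iaJy_1}g\big)=(aJ)^2e^{\mathrm iaJy_1}(I-Q_a)g,\qquad\|Q_ag\|_{h-2}\le J^{-1/2}\|g\|_h .$$
For $1\le a\le k$ define
$$g_{0,i}=u_i,\qquad g_{a,i}(t)=\sum_{l=0}^{k-1}Q_a^l\big(\chi g_{a-1,i}(t)\big).$$
These are polynomials in $t$. For $|t|\le J$, induction on $a$ gives
$$\|g_{a,i}\|_{4k^2-2ka}\le C,\qquad\|g_{a,i}-\chi^au_i\|_{0}\le CkJ^{-1/2}. \tag{4.6}$$
Put $h_a=(-\varepsilon)^a/(a!\,J^a)^2$ and, with $t=f(\mu)$,
$$\hat x(\mu)=\sum_{i=1}^n\sum_{a=0}^k\frac{h_a\mu^a}{f(\mu)+\lambda_i}\,e^{\mathrm iaJy_1}g_{a,i}(t).$$
Since $(aJ)^2h_a=-\varepsilon h_{a-1}$, the sum $A(\mu)\hat x-b$ telescopes. The only terms left are those containing $Q_a^k$ and the last ones, which contain $\varepsilon h_k$. Therefore
$$\|x-\hat x\|\le k^CJ^{-k/2}\quad\text{on }|\mu|=1.$$

Now replace $g_{a,i}(t)$ by its value at $t=-\lambda_i$. With $\Phi_{a,i}=e^{\mathrm iaJy_1}g_{a,i}(-\lambda_i)$, we get
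$$\hat x(\mu)=\sum_{a,i}\frac{h_a\mu^a}{f(\mu)+\lambda_i}\,\Phi_{a,i}+\Psi(\mu). \tag{4.7}$$
The remainder $\Psi$ consists of divided differences of the $g_{a,i}$, so it is entire. For $|\mu|\le S$ we have $|f(\mu)|\le J/2$ and $|h_a\mu^a|\le1$. By (4.6), $\|\Psi(\mu)\|\le k^C$ there.

The Gram matrix of the $\Phi_{a,i}$, with weight $\beta$, is $I+o(1)$ in norm. Indeed, by (4.6) we may replace $\Phi_{a,i}$ by $e^{\mathrm iaJy_1}\chi^au_i$. For equal $a$, the entries are $\delta_{ij}+O(k^{-10})$ by the choice of $r_*$. For different $a$, one integration by parts bounds them by $k^C/J$. There are at most $k^3$ vectors.

**Step 3: reading off the blocks.** Let $\mathbf w=(w_0,\dots,w_{k-1})\in\mathbb C^k$ satisfy $w_j=0$ for $j<k_0$. Put $\phi(\mu)=\sum_jw_j\mu^{-j-1}$. For $g$ analytic on the closed unit disk, define
$$\langle\mathbf w,g\rangle=\sum_jw_j[z^j]g=\frac1{2\pi \mathrm i}\oint_{|\mu|=1}\phi g\,d\mu.$$
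Finally, let
$$\Theta=\|\langle\mathbf w,x\rangle\|+\nu\|\mathbf w\|.$$

Moving the contour to $|\mu|=S$ gives $\|\langle\mathbf w,\Psi\rangle\|\le k^CS^{-k_0}\|\mathbf w\|$. By (4.3), (4.7) and the Gram matrix bound,
$$\Big|\Big\langle\mathbf w,\frac{\mu^a}{f+\lambda_i}\Big\rangle\Big|\le\frac{C\Theta}{|h_a|}\le e^n\Theta\qquad(0\le a\le k^{1/3}).$$

Next let $|t|=T$ and $\omega(z)=\prod_i(z+\lambda_i)$. Partial fractions give
$$\frac1{z-t}=\sum_i\frac{(-\lambda_i/t)^n\,\omega(t)}{(\lambda_i+t)\,\omega'(-\lambda_i)}\,\frac1{z+\lambda_i}+\frac{(z/t)^n\,\omega(t)}{(z-t)\,\omega(z)}.$$
By (4.4), the coefficients in the sum are at most $C^n$. For $z=f(\mu)$ and $|\mu|=1$, the last term is at most $(C/T)^n$. Hence
$$\Big|\Big\langle\mathbf w,\frac{\mu^a}{f-t}\Big\rangle\Big|\le C^n\Theta\qquad(0\le a\le k^{1/3},\ |t|=T). \tag{4.8}$$

**Step 4: isolating one pole.** Let $|\zeta|\le S/2$, and suppose that $t=f(\zeta)$ has modulus $T$. Let $\Pi$ be the monic polynomial whose zeros are those of $f-t$ in $|z|<2S$, with multiplicities. By Jensen's formula, $\deg\Pi\le Ck^{1/4}$.

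The function $v=(f-t)/\Pi$ has no zeros in $|z|<2S$. It is bounded by $\exp(Ck^{1/4})$ on $|z|=3S$, and hence inside that circle. Also $|v(0)|\ge(2S)^{-\deg\Pi}$. Harnack's inequality gives $\big|\log|v|\big|\le k^{1/3}$ on $|z|\le S$.

Let $P=\Pi/(\mu-\zeta)$. The moduli of its coefficients sum to at most $\exp(k^{1/3})$. The residue theorem gives
$$\Big\langle\mathbf w,\frac P{f-t}\Big\rangle=-\frac{\phi(\zeta)}{v(\zeta)}+\frac1{2\pi \mathrm i}\oint_{|\mu|=S}\frac{\phi(\mu)\,d\mu}{v(\mu)(\mu-\zeta)}.$$
By (4.8) and (4.3), $|\phi(\zeta)|\le C^n\Theta$. On the circle $|\zeta|=S/2$, the same bound follows from (4.3) alone.

Let $U$ be the component of $\{|f|<T,\ |z|<S/2\}$ that contains $0$. It contains the closed unit disk, and it is simply connected by the maximum principle. We have proved
$$\max_{\partial U}|\phi|\le C^n\Theta. \tag{4.9}$$

**Step 5: the size of $U$.** We claim that
$$\log\rho(U)\le\log R_k+C\eta. \tag{4.10}$$
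In case (P), $U\subset\{|z|\le CT^{1/p}\}$, and the claim follows.

In case (E), let $L=\log T=\frac2d\log k+O(\log\log k)$. Take $z\in\partial(L\Omega)$ with $|z|\le L^2$. Consider the finitely many lines $\operatorname{Re}((\tau-\tau')z)=0$, where $\tau\ne\tau'$ are exponents of $f$. Within distance $C\log L$ of $z$ there is a point $z'$ such that

* $\max_\tau\operatorname{Re}(\tau z')\ge L+\log L$, and
* its distance from each of these lines is at least a prescribed multiple of $\log L$.

Indeed, the first condition holds on almost half of a large disk, and the second removes only thin strips. At $z'$, one exponential dominates all the others, polynomial factors included. So $|f(z')|\ge T$, and $z'\notin U$.

In particular $\rho(U)\le CL$. We may assume $\rho(U)\ge L\rho(\Omega)/2$, since otherwise there is nothing to prove. Let $U'=L\Omega\cap\{|z|<L^2\}$. The third inequality in (3.1) gives $g_U\le C(\log L/L)^{1/2}$ on the straight parts of $\partial U'$. The first gives the same bound on the circular parts. Now (3.2) proves (4.10).

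**Step 6: the volume.** Let $M_U$ be the triangular matrix with entries $[z^j]\psi_U^l$, $0\le l,j<k$. Its diagonal entries are $\rho(U)^{-l}$. Cauchy's estimates for $\psi_U$ on $|z|=1$ and for $F_U$ on $|w|=1/2$ give
$$\|M_U\|\le k,\qquad\|M_U^{-1}\|\le(C\rho(U))^k.$$
The same statements hold for $\Omega_k$.

The function $w^k\phi(F_U(w))$ is analytic in the unit disk and bounded by $\max_{\partial U}|\phi|$. Also
$$(M_U\mathbf w)_l=\langle\mathbf w,\psi_U^l\rangle=\frac1{2\pi \mathrm i}\oint_{|w|=1-1/k}\phi(F_U(w))\,w^lF_U'(w)\,dw.$$
Let $X=[x_0,\dots,x_{k-1}]$. Then (3.1) and (4.9) give
$$\|M_U\mathbf w\|\le C^n\big(\|X\mathbf w\|+\nu\|\mathbf w\|\big).$$
By (4.10), $C^n\nu\|M_U^{-1}\|\to0$, so the last term can be absorbed on the left. The vectors $\mathbf w$ form a space of dimension $k-k_0$. Hence $XM_U^{-1}$ has $k-k_0$ singular values of size at least $C^{-n}$.

Let $M_{\mathcal D}$ be the triangular Toeplitz matrix of multiplication by $\mathcal D$ modulo $z^k$. By Step 1, $\|M_{\mathcal D}^{\pm1}\|\le C$. Since $N=\mathcal Dx$,
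$$\mathcal N=(XM_U^{-1})\,M_UM_{\mathcal D}M_{\Omega_k}^{-1}.$$
By (4.2), (3.4) and (4.10), the data (4.5) satisfy
$$\mathcal V_k\ge-Cnk+\frac{k(k-1)}2\log\frac{\rho_k}{\rho(U)}-C\eta k^2\ge-C\eta k^2.$$

**Step 7: real and smooth data.** We use a standard form of Cartan's estimate; see [11, Lecture 11]. Let $O$ be a disk or a half-plane, let $z_0\in O$, and let $I\subset O$ be a compact real interval. There are $C,c>0$ such that every subharmonic $v\le0$ on $O$ with $v(z_0)\ge-1$ satisfies
$$\big|\{z\in I:v(z)<-t\}\big|\le Ce^{-ct}\qquad(t>0). \tag{4.11}$$
By (4.1), this applies to $v=(\mathcal V_k-Ck^2/\log k)/(C'\eta k^2)$ along any bounded holomorphic family of data which has a member with $\mathcal V_k\ge-C\eta k^2$.

Extended by zero, $b$ lies in $H^1(Q)$. Dividing it by a power of $k$ makes its $H^1$ norm at most one, and changes $\mathcal V_k$ by $O(k\log k)$. We now apply (4.11) twice.

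1. Replace $e^{\mathrm iJy_1}$ by $\cos Jy_1+z\sin Jy_1$, for $|z|<2$. Take $z_0=\mathrm i$ and $I=[0,1]$.
2. Replace $b$ by $(1-\Delta_Q)^{-z/2}b$, for $\operatorname{Re}z>-1$, where $\Delta_Q$ is the periodic Laplacian. Take $z_0=0$ and $I=[s,s+1]$.

Each time, some $z\in I$ preserves the lower bound, with a larger constant. The resulting data are real and bounded in $H^s(Q)$. ∎

### 4.3. From one problem to almost all

Let $\mathbf a$ be the random data of Theorem 1.2. Problem (1.1) is equivalent to the problem with $\kappa=1$ and data $z\mathbf a$, where $z=1/\kappa$.

**Lemma 4.3.** *Let $k_j=\lceil e^{\sqrt j}\rceil$. For almost every $z>0$, with probability one, $\mathcal V_k(z\mathbf a)\ge-C\delta^2k^2\log R_k$ for all large $k$ in the sequence $(k_j)$.*

*Proof.* Fix $B>1$ and $I=[1/B,B]$. Norms of data are taken in $L^\infty(D)^m\times L^2(D)$. Put $\mathbf a'=\mathbf a+\frac{1-z}z\mathbf a_k$, so that
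$$z\mathbf a'=z\mathbf a+(1-z)\mathbf a_k .$$
If $z\in I$ and $\|\mathbf a'\|\le B$, then $\|\mathbf a\|\le B'$, with $B'$ independent of $k$.

For fixed $\mathbf a$ with $\|\mathbf a\|\le B'$, the right-hand side is a bounded holomorphic family on $|z|<2B$. It equals $\mathbf a_k$ at $z=0$. Apply (4.11) with $t=\delta^{-2}$, and note that $\delta^{-2}\eta=\delta^2\log R_k$. For a suitable $C$, the sets
$$\mathcal E_z=\{\mathbf d:\ \|\mathbf d\|\le B,\ \mathcal V_k(z\mathbf d)<-C\delta^2k^2\log R_k\}$$
therefore satisfy
$$\int_I\mathbb P(\mathbf a'\in\mathcal E_z)\,dz\le Ce^{-c/\delta^2}.$$

The Cameron–Martin space of each $\xi_j$ is the real periodic space $H^s(Q)$. The shift from $\mathbf a$ to $\mathbf a'$ is bounded in this space, uniformly in $k$ and $z\in I$. The Cameron–Martin formula and the Cauchy–Schwarz inequality give
$$\mathbb P(\mathbf a\in\mathcal E_z)\le C\,\mathbb P(\mathbf a'\in\mathcal E_z)^{1/2}.$$
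Thus $\int_I\mathbb P(\mathbf a\in\mathcal E_z)\,dz\le C\exp(-c\log^{1/6}k)$. This is summable along $(k_j)$. Apply the Borel–Cantelli lemma on the product space, and then let $B\to\infty$. ∎

### 4.4. Proof of Theorem 1.2

Fix data for which the conclusion of Lemma 4.3 holds, and let $E$ be any admissible set. Take $k=k_j$ and $k_1=\lceil\delta k\rceil$. Then $k_1-k_0\ge\delta k/2$. Lemma 4.3 and (4.1) give
$$\sigma_{k-k_1}(\mathcal N)\ge R_k^{-C\delta k}.$$

Let $\dim Y<k-k_1$. Let $g(w)=\sum_l g_lw^l$ be the projection of $N(\psi^{-1}(w))$ onto $Y^\perp$. Then
$$\|g_l\|\ge R_k^{-C_1\delta k}\quad\text{for some }l<k. \tag{4.12}$$

Put $k'=\lceil(1+\Lambda\delta)k\rceil$, with a constant $\Lambda$ to be chosen. Let $P$ interpolate $g$ at $k'$ Fekete points $w_i$ of $\psi(E)$. Write $\|P\|_\infty$ for its maximum on the unit disk, and let $\epsilon=\max_E\operatorname{dist}(N,Y)$.

By the Fekete property, $\prod_{j\ne i}|w_i-w_j|$ is the maximum over $\psi(E)$ of a monic polynomial of degree $k'-1$. So it is at least $(\operatorname{cap}\psi(E))^{k'-1}$. Lagrange's formula and (3.5) give
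$$\|P\|_\infty\le\epsilon\,e^{Ck/\log k}\,(\rho_k/\operatorname{cap}E)^{k'-1}. \tag{4.13}$$

The function $g-P$ vanishes at the $w_i$, and $|w_i|\le C/\rho_k$. Apply the Schwarz lemma, and then Cauchy's estimate on $|w|=\rho_k^{-1/2}$. For $l<k$ we obtain
$$\|g_l\|\le\|P\|_\infty+\rho_k^{-\Lambda\delta k/2}\,e^{Ck/\sqrt{\log k}}\,(1+\|P\|_\infty).$$
Take $\Lambda=4C_1+4$. Then (4.12) forces $\|P\|_\infty\ge\frac14R_k^{-C_1\delta k}$. By (4.13) and (3.4),
$$\epsilon\ge(\operatorname{cap}E/R_k)^k\,R_k^{-C\delta k}.$$
Since $\mathcal D$ is bounded on $E$, the same estimate holds for $d_{k-k_1-1}(E)$.

Finally, the widths decrease with the index, and $k_{j+1}/k_j=1+O(1/\log k_j)$. For every large $k$ there is therefore a $k_j=(1+O(\delta))k$ whose bound applies to $d_k(E)$. Replacing $k_j$ by $k$ changes that bound by a factor $R_k^{O(\delta k)}$. ∎

## 5. Examples

The lower bounds in Sections 5.1 and 5.2 refer to almost all data, in the sense of Theorem 1.2.

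### 5.1. Time-delay system

A diffusion equation with a delayed reaction term leads to $A(\mu)=-\kappa\Delta+\mu\beta_1+e^{-\mu}\beta_2$. Here $\Omega=\{\operatorname{Re}z>-1\}$ and $\rho(\Omega)=2$. On an admissible circle $|\mu|=r$,
$$e_k(E)^{1/k}\sim d_k(E)^{1/k}\sim\frac{d\,r}{4\log k}.$$

For comparison, let $d\ge2$ and fix a single value $\mu_0$. Apply Theorem 1.1 to the linear family $-\kappa\Delta+\mu V(\mu_0)$ near $\mu=1$. It shows that the Krylov space of the Laplace-preconditioned system reaches accuracy $k^{-(2/d-o(1))k}$. For shifted linear systems, one Krylov space serves all shifts with the same leading-order rate. With a delay term, every space that serves all of $E$ is larger than the one for a single system by an unbounded factor.

### 5.2. Finite element discretization of the Helmholtz equation

For $(f_j)=(\mu,\mu^2,\mu^3,\sin\mu)$, the domain $\Omega$ is the strip $|\operatorname{Im}z|<1$, and $\rho(\Omega)=4/\pi$. In two dimensions, on an admissible circle $|\mu|=r$,
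$$e_k(E)^{1/k}\sim d_k(E)^{1/k}\sim\frac{\pi r}{4\log k}.$$

The upper bounds are mesh-independent. Let $G_h$ be the Galerkin solution operator of the Laplacian for a convergent family of conforming spaces, and run the method with the $L^2$ inner product. Then $0\le G_h\le G$, so Lemma 3.1 holds uniformly in $h$. Moreover $G_h\to G$ in norm, and hence in the Schatten class of order $\ell$. The discrete determinants and inverses therefore converge uniformly on $E\cup\{0\}$.

Theorem 1.1 thus holds with the same constants on all sufficiently fine meshes. For each fixed $k$, the discrete widths converge to $d_k(E)$. The lower bound consequently describes the regime in which the mesh is refined before $k$ grows.

Without the sine term and the cubic term, we obtain a damped Helmholtz equation with $p=2$. By Corollary 1.3(c), structure-preserving projections such as [2, 9] cannot reduce the required dimension to leading order for almost all such problems.

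### 5.3. Exceptional data

Let $d\ge2$, and suppose that all $\beta_j$ are multiples of one function $\beta$. Then $V(\mu)=f(\mu)\beta$. If $f$ is not constant, the solutions are those of the linear family $-\kappa\Delta+t\beta$ for $t\in f(E)$. Theorem 1.1 gives
$$d_k(E)\le k^{-(2/d-o(1))k}.$$
This is smaller than the bound of Theorem 1.2 in case (E), and in case (P) with $p\ge2$. So the restriction to almost all data cannot be removed. The same argument applies to every problem with a single term $f(\mu)\beta$, so the assumption $f_1(\mu)=\mu$ cannot simply be dropped either.

## 6. Conclusion and outlook

For the problems (1.1), we have found the convergence rate of infinite GMRES and the Kolmogorov width, for almost all data. To leading order, the method uses the smallest dimension that any linear reduced model can have. In the transcendental case it also attains the optimal constant on circles. On an interval $[-r,r]$, which has capacity $r/2$, the best space improves our bound for $e_k^{1/k}$ by a factor of two. This does not affect the leading-order dimension.

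The results are asymptotic, their error terms decay slowly, and rounding errors are not included. It remains open to give a checkable condition on fixed coefficients that implies the lower bound. Parameters in the principal part or in the boundary conditions are also not covered.

## Appendix A. Proof of Lemma 4.2

Let $(\theta_i,\varphi_i)$ be the real orthonormal eigenpairs of $G$, in decreasing order. By Weyl's law there is $M\in[2n,4n]$ with $\theta_M-\theta_{M+1}\ge n^{-C}$. Put
$$v(y)=\big(\theta_i^{1/2}\varphi_i(y)\big)_{i\le M}\in\mathbb R^M.$$

*Choice of points.* As in Step 1, we can remove a boundary layer of width $n^{-C}$ so that the remaining compact set $D''$ satisfies $\int_{D''}vv^T\ge\frac12\theta_MI$. By interior elliptic estimates, $v$ and $\nabla v$ are bounded by $n^C$ on a neighborhood of $D''$ of width $n^{-C}$.

Choose $y_1,\dots,y_M\in D''$ to maximize $|\det[v(y_j)]|$, and write $v_j=v(y_j)$. By Cramer's rule, every $v(y)$ with $y\in D''$ is a combination of the $v_j$ with coefficients of modulus at most one. Hence
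$$\sum_jv_jv_j^T\ge aI,\qquad a=n^{-C}.$$

*Splitting by rank-one terms.* For $\epsilon>0$ and $q$ uniformly distributed in $[0,1]^M$, consider
$$H(q)=\operatorname{diag}(\theta_i)+\epsilon\sum_jq_jv_jv_j^T.$$
Let $P_I$ be its spectral projector for an interval $I$, and let $n_I=\operatorname{tr}P_I$. Let $n_I^{(j)}$ be the same count after $q_j$ is replaced by an independent copy. By interlacing, $n_I-1\le n_I^{(j)}$. Therefore
$$n_I(n_I-1)\le a^{-1}\sum_j(v_j^TP_Iv_j)\,n_I^{(j)}.$$
Spectral averaging [18, Ch. 11] gives $\int v_j^TP_Iv_j\,dq_j\le|I|/\epsilon$. Using this twice, as in [5], we get
$$\mathbb E\,n_I(n_I-1)\le\big(M|I|/(a\epsilon)\big)^2.$$

All eigenvalues of $H(q)$ lie in $M$ fixed intervals of length $\epsilon n^C$. Cover these by overlapping intervals of length $2g$, where $g\le\epsilon$. The probability of a gap smaller than $g$ is then at most $n^Cg/\epsilon$. So there is $C_1$, independent of $\epsilon$, such that for some $q$ all gaps of $H(q)$ are at least $\epsilon n^{-C_1}$.

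*Realization by a coefficient.* Replace the point masses $q_j\delta_{y_j}$ by bumps of polynomially small width. Then approximate their sum uniformly, using Jackson's theorem. This gives a real trigonometric polynomial $\gamma_0$ whose degree and maximum norm are at most $n^{C_2}$, with $C_2$ independent of $q$ and $\epsilon$, such that
$$\Big\|\int_D\gamma_0\,vv^T-\sum_jq_jv_jv_j^T\Big\|\le\tfrac18n^{-C_1}.$$

Let $\gamma=\epsilon\gamma_0$. The reciprocals of the eigenvalues in the lemma are the eigenvalues of $G^{1/2}(1+\gamma)G^{1/2}$. The leading $M\times M$ block of this operator is within $\frac18\epsilon n^{-C_1}$ of $H(q)$. For small $\epsilon$, the gap at $\theta_M$ and a Schur complement show that the off-diagonal blocks move the first $M$ eigenvalues by only $O(\epsilon^2n^C)$.

Take $\epsilon=n^{-C_3}$ with $C_3$ large. Then the first $M$ eigenvalues remain separated by $\frac12\epsilon n^{-C_1}$, and $\gamma$ satisfies the required norm bounds. Since these eigenvalues are bounded, their reciprocals are also separated by $n^{-C}$. ∎
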